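# How Pessimal Can the Policy Gradient Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many policy gradient methods discount returns but weight all timesteps of an episode equally. Nota and Thomas showed that the resulting update can approach a globally pessimal policy. Their example has discount factor $\gamma=0$, and they suggested that long horizons yield similar examples for realistic $\gamma$. How far can the example be pushed? We prove that if $\gamma>0$ and every policy terminates, then a globally pessimal limit is impossible for log-linear policies and for standard softmax neural networks. For episodes of at most $H$ steps, we find the exact worst-case margin above the pessimal return. It is independent of the architecture, doubly exponentially small in $H$, and attained with a single parameter. State aliasing, the mechanism of the original example, is far from this worst case. Finally, we show that pessimal limits exist for every $\gamma<1$ once some deterministic policy is allowed to loop forever.

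## 1 Introduction

In *reinforcement learning* (RL), *policy gradient methods* improve a stochastic policy by making actions more likely when high returns follow them. For discounted returns, the *policy gradient theorem* (Sutton et al., 2000) weights the contribution of timestep $t$ by $\gamma^t$. Implementations usually leave this weight out (Thomas, 2014).

Nota and Thomas (2020) proved that what remains need not be the gradient of any function. Temporal-difference learning has the same defect and still has guarantees, so they asked whether this update passes a minimal test: its limit should beat the worst possible policy under either the discounted or the undiscounted objective. They gave an example with $\gamma=0$ that fails the test, and remarked that long-horizon problems give similar examples at $\gamma=0.99$.

We show that the choice $\gamma=0$ is essential. For every positive discount factor and every finite horizon, the update passes the test under the usual softmax parameterizations, including deep networks. The reason is that near a pessimal policy the update shrinks a norm of the parameters, while approaching that policy requires the norm to grow. We then compute exactly how narrowly the test can be passed.

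In the following summary, $\Delta$ is the difference between the worst and second-worst returns of deterministic policies.

| Setting | Worst limiting return, measured from the pessimal return |
|---|---|
| $\gamma=0$ | $0$ (Nota and Thomas) |
| $\gamma>0$, every policy terminates | positive (Theorems 1 and 2) |
| $\gamma>0$, horizon $H$, linear or neural policy | exactly $\varepsilon\Delta$, with $\varepsilon=\exp(-\Theta(\gamma^{-H}))$ (Theorem 3) |
| $\gamma>0$, horizon $H$, aliased sigmoid policy | $\gamma^{(1/2+o(1))H^2}\Delta$ (Theorem 4) |
| $\gamma>0$, deterministic policies may loop | $0$ (Theorem 5) |

## 2 Notation

A *Markov decision process* (MDP) has finitely many states, $m\ge2$ actions, transition function $P$, bounded rewards $R_t$ with means $R(s,a)$, and initial distribution $d_0$. An episode ends at the time $T$ when it enters the absorbing, zero-reward state $s_\infty$. There are $n$ nonterminal states, and sums over states range over these. All policies are stationary.

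An MDP is *proper* if every policy, including every deterministic one, terminates almost surely from every state. In a proper MDP, the expected visit counts $d^\pi(s)=\sum_t\Pr(S_t=s)$ are continuous in $\pi$. By compactness, $\mathbb E[T]$ is then at most some $\bar T<\infty$ for all policies and starting states. An MDP has *horizon $H$* if $T\le H$ for all policies and starting states.

Let $J_\gamma(\pi)=\mathbb E[\sum_t\gamma^tR_t]$, and let $Q^\pi_\gamma$ be the corresponding action-value function. The *excess* of a policy is
$$X(\pi)=J_\gamma(\pi)-\min_{\pi'}J_\gamma(\pi'),$$
and $\pi$ is *pessimal* if $X(\pi)=0$. We assume that not every policy is pessimal. The *gap* $\Delta$ is the smallest positive excess of a deterministic policy. Unless stated otherwise, $\gamma\in(0,1)$.

A softmax policy $\pi^\theta(s,a)\propto\exp z_\theta(s,a)$ has *compatible features*
$$\psi(s,a)=\nabla z_\theta(s,a)-\sum_{a'}\pi^\theta(s,a')\nabla z_\theta(s,a').$$
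For a symmetric positive semidefinite matrix $D$, write $\|u\|_D^2=\langle Du,u\rangle$. We call a parameterization *scalable* if, for some such $D$:

- **(S1)** $\langle D\theta,\nabla z_\theta(s,a)\rangle=z_\theta(s,a)$ for all $\theta,s,a$.
- **(S2)** The logits $z_\theta$ are bounded on every set on which $\|\theta\|_D$ is bounded.

Condition (S1) is the Euler identity for the quasi-homogeneous models of Kunin et al. (2023). The following families are scalable.

1. *Log-linear policies*, $z_\theta(s,a)=\langle\theta,x(s,a)\rangle$, with $D=I$. These include tabular policies and the shared sigmoid $\sigma(\theta)=1/(1+e^{-\theta})$ used by Nota and Thomas.
2. *Networks with a linear output layer and a bounded last hidden layer*, such as tanh networks. Here $D$ projects onto the output weights and biases. The earlier layers are arbitrary and are also trained.
3. *ReLU networks with $L$ layers and biases*, with $\nabla$ computed by backpropagation. Here $D$ is diagonal, with entry $1/L$ for each weight and $l/L$ for each bias in layer $l$. By induction, the derivative along $D\theta$ of a preactivation in layer $l$ is $l/L$ times that preactivation, which gives (S1).

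## 3 Problem Statement

The update without the outer discount is
$$F_\gamma(\theta)=\mathbb E\Big[\sum_{t=0}^\infty\psi(S_t,A_t)\,Q^{\pi^\theta}_\gamma(S_t,A_t)\Big].$$
We study the iteration
$$\theta_{k+1}=\theta_k+\alpha_kF_\gamma(\theta_k),\qquad\alpha_k>0,\quad\sum_k\alpha_k=\infty,\tag{1}$$
from an arbitrary $\theta_0$. Write $X_k=X(\pi^{\theta_k})$, and let $G_k=\max_{s,a}\|\psi(s,a)\|_D$ at $\theta_k$. In the first two families above, $G_k$ is bounded. We address two questions:

- Can (1) converge to a pessimal policy when $\gamma>0$?
- If not, how close to pessimal can its limit be?

As in the original example, the comparison is with *all* policies. Reaching the worst member of a restricted class is much easier. Consider a two-step task with final reward $b\,\mathbf 1\{A_0=a_1\}-\mathbf 1\{A_1=a_1\}$, where $1<b<1/\gamma$ and both steps choose $a_1$ with probability $p=\sigma(\theta)$. Then $F_\gamma=p(1-p)(\gamma b-1)<0$ although $J_\gamma=\gamma(b-1)p$. The limiting return of $0$ is nevertheless well above the pessimal return of $-\gamma$.

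## 4 $F_\gamma$ Cannot Yield a Pessimal Limit in a Proper MDP

We answer the first question in three steps. Lemma 1 writes the excess and the update as sums over the same paths. Lemma 2 shows that the update points inward when the excess is small. Theorem 1 turns this into a statement about the iterates.

A *path* is a sequence $\tau=(s_0,a_0,\dots,s_j,a_j)$ of nonterminal states and actions. We write $\pi(\tau)=\prod_{t\le j}\pi(s_t,a_t)$.

**Lemma 1.** *In a proper MDP, there are constants $c_\tau\ge0$ and $c,C>0$, and weights $\nu^\pi(s,a)\ge0$, such that for every policy $\pi$:*

*(a) $X(\pi)=\sum_\tau c_\tau\pi(\tau)$.*

*(b) If $\pi=\pi^\theta$, then $F_\gamma(\theta)=\sum_{s,a}\nu^\pi(s,a)\psi(s,a)$.*

*(c) For every function $g$,*
$$\sum_{s,a}\nu^\pi(s,a)g(s,a)=\sum_\tau c_\tau\pi(\tau)\sum_{t\le j}\gamma^{-t}g(s_t,a_t).$$

*(d) $\sum_{s,a}\nu^\pi(s,a)\le CX(\pi)$.*

*(e) $X(\pi)\ge c\,\pi(\tau)$ whenever $c_\tau>0$. If the MDP has a finite horizon, we may take $c=\Delta$.*

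*Proof.* Given in the appendix. ∎

We call $\tau$ *useful* if $c_\tau>0$. By (a), at least one path is useful.

Let $\operatorname{Ent}(s)$ be the entropy of $\pi(s,\cdot)$. Condition (S1) gives
$$\langle D\theta,\psi(s,a)\rangle=z_\theta(s,a)-\sum_{a'}\pi^\theta(s,a')z_\theta(s,a')=\ln\pi^\theta(s,a)+\operatorname{Ent}(s).\tag{2}$$
The outward component of the update therefore depends only on the policy: $\langle D\theta,F_\gamma(\theta)\rangle=\Gamma(\pi^\theta)$, where
$$\Gamma(\pi)=\sum_{s,a:\ \pi(s,a)>0}\nu^\pi(s,a)\big(\ln\pi(s,a)+\operatorname{Ent}(s)\big).$$

**Lemma 2.** *Let $\eta=c\,m^{-C}/e$. Every policy with $X(\pi)\le\eta$ satisfies $\Gamma(\pi)\le-X(\pi)$.*

*Proof.* If $X=0$, then $\nu^\pi=0$ by Lemma 1(d). Suppose that $X>0$. The entropy terms contribute at most $CX\ln m$ to $\Gamma$. Since $\gamma^{-t}\ge1$ and $\ln\pi\le0$, parts (c), (e), and (a) bound the remaining terms by
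$$\sum_{\tau:\ \pi(\tau)>0}c_\tau\pi(\tau)\ln\pi(\tau)\le X\ln(X/c).$$
Hence $\Gamma\le X\big(C\ln m+\ln(X/c)\big)\le-X$. ∎

**Theorem 1.** *Consider a proper MDP and a scalable parameterization, and suppose that $\alpha_kG_k^2\le B$ for some $B>0$ and all $k$. Then*
$$X_k>\delta:=\min\{\eta,\ 1/(BC^2)\}\quad\text{for infinitely many }k.$$
*In particular, $\pi^{\theta_k}$ does not converge to a pessimal policy.*

*Proof.* Lemma 1(b,d) gives $\|F_\gamma(\theta_k)\|_D\le G_kCX_k$, so
$$\|\theta_{k+1}\|_D^2\le\|\theta_k\|_D^2+2\alpha_k\Gamma(\pi^{\theta_k})+\alpha_k^2G_k^2C^2X_k^2.\tag{3}$$
Suppose that $X_k\le\delta$ for all large $k$. By Lemma 2,
$$\|\theta_{k+1}\|_D^2\le\|\theta_k\|_D^2-\rho\,\alpha_kX_k\quad\text{for all large }k,\tag{4}$$
with $\rho=1$.

However, (4) is impossible for any $\rho>0$. It implies that $\sum_k\alpha_kX_k<\infty$ and that $\|\theta_k\|_D$ is bounded. By (S2) the logits are bounded, so any fixed useful path keeps $\pi^{\theta_k}(\tau)$ away from zero. Then $\inf_kX_k>0$, which contradicts $\sum_k\alpha_k=\infty$. The last claim follows because $X$ is continuous. ∎

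At $\gamma=0$, Lemma 1(d) fails: later rewards drive the update without counting toward the objective. The original example exploits this.

Theorem 1 allows the policy to oscillate and come arbitrarily close to pessimal along a subsequence. For log-linear policies, even that is impossible.

**Theorem 2.** *For every proper MDP, log-linear parameterization, and $\bar\alpha>0$, there is a $\delta'>0$ such that $\liminf_kX_k\ge\delta'$ for every $\theta_0$ and all step sizes $\alpha_k\le\bar\alpha$ in (1).*

*Proof.* Given in the appendix. ∎

## 5 The Worst Limit of $F_\gamma$ Is Doubly Exponentially Close to Pessimal

We now answer the second question by replacing the estimate in Lemma 2 with a tight one.

If an action has probability $p$, then entropy is largest when the other actions are equally likely. Thus $\ln\pi(s,a)+\operatorname{Ent}(s)\le\phi(\pi(s,a))$, where
$$\phi(p)=(1-p)\ln\frac{(m-1)p}{1-p},\qquad\phi(1)=0.$$
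The function $\phi$ is continuous on $(0,1]$. Because $\phi(p)-\ln p$ is an entropy,
$$\ln p\le\phi(p)\le\ln p+\ln m.\tag{5}$$
For $p\in(0,1]^H$, let $\Phi(p)=\sum_{t=0}^{H-1}\gamma^{-t}\phi(p_t)$, and define
$$\varepsilon=\varepsilon(\gamma,H,m)=\min\Big\{\prod_{t=0}^{H-1}p_t\ :\ \Phi(p)\ge0\Big\}.$$
By (5), every superlevel set of $\Phi$ is compact, so the minimum is attained and positive. Finally, let $W=\sum_{t=0}^{H-1}\gamma^{-t}$.

**Theorem 3.** *Fix $\gamma\in(0,1)$, $H\ge1$, and $m\ge2$.*

*(i) For every MDP with horizon $H$ and $m$ actions, and every scalable parameterization, if $\alpha_kG_k^2\to0$ then*
$$\limsup_kX_k\ge\varepsilon\Delta.$$

*(ii) There are such an MDP and a one-parameter log-linear policy for which $X_k\to\varepsilon\Delta$ from every $\theta_0$ whenever $\alpha_k\to0$. In this MDP, $J_1$ ranges over $[0,1]$ and $J_1(\pi^{\theta_k})\to\varepsilon$.*

*(iii) Let $\omega>0$ solve $\omega e^\omega=(m-1)/e$, so that $\omega\approx0.278$ for $m=2$. Then*
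$$m^{-H}e^{-\omega(W-H)}\le\varepsilon\le e^{-\omega(W-H)}.$$

The example is a *chain task* with features $x_0,\dots,x_{H-1}\in\mathbb R$. Its states are $s_0,\dots,s_{H-1}$, and it starts in $s_0$. Action $a_1$ advances along the chain, and in $s_{H-1}$ it ends the episode with reward $1$. Every other action ends the episode, and all other rewards are $0$. In $s_t$, action $a_1$ has logit $x_t\theta$ and the other actions have logit $0$.

Write $p_t(\theta)=\pi^\theta(s_t,a_1)$. Only the successful episode contributes to the update, so
$$J_1=\prod_tp_t,\qquad X=\gamma^{H-1}J_1,\qquad\Delta=\gamma^{H-1},\qquad F_\gamma=X\sum_t\gamma^{-t}x_t(1-p_t).\tag{6}$$

**Lemma 3.** *Suppose that $\theta\in\mathbb R$, that $F_\gamma$ is bounded and continuous, and that $\alpha_k\to0$. If $F_\gamma>0$ on $(-\infty,\Theta)$, then $\liminf_k\theta_k\ge\Theta$.*

*Proof.* Fix $y<\Theta$. The iterates cannot remain below $y$ forever, since they would increase to a limit at which $F_\gamma>0$. So $\theta_k\ge y$ infinitely often. Once all steps are shorter than $\xi>0$, a sequence that has reached $y$ never falls below $y-\xi$. ∎

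*Proof of Theorem 3.* (i) Fix $\varepsilon'\in(0,\varepsilon)$. The function $\Phi$ is negative wherever $\prod_tp_t\le\varepsilon'$. By compactness of its superlevel sets, $\Phi\le-\rho$ there for some $\rho>0$.

Let $\pi$ be a softmax policy with $X(\pi)\le\varepsilon'\Delta$. By Lemma 1(e), every useful path has $\pi(\tau)\le\varepsilon'$. Pad the path's action probabilities with ones to obtain a vector $p$ of length $H$. Then
$$\sum_{t\le j}\gamma^{-t}\big(\ln\pi(s_t,a_t)+\operatorname{Ent}(s_t)\big)\le\Phi(p)\le-\rho.$$
Summing over paths with Lemma 1(a,c) shows that
$$X(\pi)\le\varepsilon'\Delta\quad\Longrightarrow\quad\Gamma(\pi)\le-\rho X(\pi).\tag{7}$$
If $X_k\le\varepsilon'\Delta$ for all large $k$, then (3), (7), and $\alpha_kG_k^2\to0$ give (4), which is impossible. Letting $\varepsilon'\uparrow\varepsilon$ proves the claim.

(ii) Let $p^*$ attain $\varepsilon$. No coordinate equals $1$, because replacing $1$ by $1/m$ preserves $\Phi$ and lowers the product. Also $\Phi(p^*)=0$, because otherwise a coordinate could be lowered. Take the chain task with
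$$x_t=\ln\frac{(m-1)p_t^*}{1-p_t^*}.$$
Then $p_t(1)=p^*_t$. If every $x_t$ is zero, the policy is constant and we are done. Otherwise, the last sum in (6) has derivative $-\sum_t\gamma^{-t}x_t^2p_t(1-p_t)<0$, and at $\theta=1$ it equals $\Phi(p^*)=0$. Lemma 3 and its mirror image give $\theta_k\to1$, so $J_1\to\varepsilon$.

(iii) With $x=\ln\frac{(m-1)p}{1-p}$, we have $\phi=(m-1)x/(e^x+m-1)$. This is largest when $(x-1)e^x=m-1$, where it equals $x-1=\omega$. If $\Phi(p)\ge0$, then (5) gives
$$\sum_t\ln p_t+H\ln m\ \ge\ \sum_t\phi(p_t)\ =\ \Phi(p)-\sum_t(\gamma^{-t}-1)\phi(p_t)\ \ge\ -\omega(W-H).$$
For the upper bound, take $p_0=e^{-\omega(W-H)}$ and let every other $p_t$ maximize $\phi$. By (5), $\Phi(p)\ge-\omega(W-H)+\omega(W-1)\ge0$, and the product is at most $p_0$. ∎

The lower bounds also hold with sampling, a baseline, and an entropy bonus. Replace $F_\gamma(\theta_k)$ in (1) by the following estimate from one episode of $\pi^{\theta_k}$:
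$$\hat F_k=\sum_{t<T}\Big[\psi(S_t,A_t)\Big(\sum_{i\ge0}\gamma^iR_{t+i}-\hat V_k(S_t)\Big)+\lambda\nabla\operatorname{Ent}(S_t)\Big].$$
Here $\lambda\ge0$, the baselines $\hat V_k$ are uniformly bounded, and $\alpha_k$ and $\hat V_k$ are fixed before the episode.

**Corollary 1.** *Suppose that the parameterization is scalable and that $\sum_k\alpha_k^2G_k^2<\infty$ almost surely. Then, almost surely, the sampled iterates satisfy $\limsup_kX_k\ge\eta$ in a proper MDP and $\limsup_kX_k\ge\varepsilon\Delta$ in an MDP with horizon $H$.*

*Proof.* Given in the appendix. ∎

The original example relies on *state aliasing*: there are two actions, each state has a label $o(s)$, and $\pi^\theta(s,a_1)=\sigma(\theta_{o(s)})$. This mechanism is much weaker than general features.

**Theorem 4.** *For an aliased sigmoid policy in an MDP with horizon $H$, if $\alpha_k\to0$ then*
$$\limsup_kX_k\ge\varepsilon_A\Delta,\qquad\text{where }\ \varepsilon_A=\prod_{t=0}^{H-1}\frac{H\gamma^{-t}}{2W}.$$
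*For fixed $\gamma$ and $H\to\infty$, we have $\varepsilon_A=\gamma^{(1/2+o(1))H^2}$, and there are examples with $\lim_kX_k=\gamma^{(1/2+o(1))H^2}\Delta$.*

*Proof.* Given in the appendix. ∎

For a sense of scale, consider a two-action chain with $\gamma=0.9$ and $H=50$. The uniform policy succeeds with probability about $10^{-15}$. Under aliasing, any limiting success probability exceeds $10^{-37}$. With one real-valued feature, it can be below $10^{-204}$.

## 6 Neither Properness nor the Gap Can Be Dropped

Nota and Thomas require termination only under the policies being trained, which have full support. This is weaker than properness, and the difference is enough to restore the pessimal limit. The following MDP starts in $s_1$ and has a constant $u\in(0,1/2)$. Each entry lists the reward and the next state.

| State | Action $a_1$ | Action $a_2$ |
|---|---|---|
| $s_1$ | $u$, then $s_2$ | $0$, then $s_\infty$ |
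| $s_2$ | $0$, then $s_\infty$ | $+1$, then $s_3$ |
| $s_3$ | $-1$, then $s_2$ | $-1$, then $s_2$ |

The policy chooses $a_1$ with probability $p=\sigma(\theta)$ in every state, so it terminates for every finite $\theta$.

**Theorem 5.** *In this MDP, for every $\gamma\in[0,1-2u]$ and every $\theta_0$, iteration (1) converges to the policy that always chooses $a_2$. For every $\beta\in[0,1]$, the returns $J_\beta(\pi^{\theta_k})$ tend to $0$, the minimum of $J_\beta$ over all policies for which it is defined.*

*Proof.* Let $V$ be the discounted value of $s_2$. Then $V=(1-p)(1-\gamma+\gamma^2V)$, so $0\le V\le1/(1+\gamma)$. State $s_2$ is reached with probability $p$ and is then visited $1/p$ times on average, so $d^\pi(s_2)=1$. The action in $s_3$ has no effect. Therefore
$$\frac{F_\gamma(\theta)}{p(1-p)}=(u+\gamma V)-(1-\gamma+\gamma^2V)=u-(1-\gamma)(1-\gamma V)\le u-\frac{1-\gamma}{1+\gamma}<0.$$
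The iterates decrease, and $\sum_k\alpha_k=\infty$ rules out a finite limit. Hence $p\to0$.

An episode earns either nothing, or $u$ followed by pairs $(+1,-1)$. So no policy has a negative return, and $pu\le J_\beta(\pi^\theta)\le p(u+1)$. ∎

With $u=0.005$, one three-state MDP works for all $\gamma\le0.99$. If episodes are cut off at any fixed time limit, Theorem 3 applies again, with time included in the state.

Our last example shows that $\Delta$ in Theorem 3 cannot be replaced by the range of returns or by the excess of the initial policy. It also shows that *approximately* pessimal limits do not need long horizons.

**Theorem 6.** *Suppose that $H\ge2$ and $W-H>(H-1)/(2^{H-1}-1)$, as holds for $\gamma=0.99$ and $H=7$. For every $\xi>0$, there are a two-action MDP with horizon $H$ and a one-parameter log-linear policy with the following properties. The return $J_1=\gamma^{1-H}J_\gamma$ ranges over $[0,1]$ and equals $2^{-H}$ at $\theta=0$. From every $\theta_0$, if $\alpha_k\to0$ then $\limsup_kJ_1(\pi^{\theta_k})\le\xi$.*

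*Proof.* Given in the appendix. ∎

## 7 Literature Review

### 7.1 Counterexamples

The closest work is that of Nota and Thomas (2020). Their remark about realistic discount factors holds approximately (Theorem 6) and holds exactly in improper MDPs (Theorem 5). With a scalable parameterization, it cannot hold exactly at any finite horizon (Theorem 1).

Pan et al. (2023) analyze a two-step aliased task with $\gamma>0$. In our notation, its limiting excess under exact aliasing is $\gamma\Delta/(1+\gamma)^2$. This equals $\varepsilon_A\Delta$ for $H=2$, so Theorem 4 shows that their example is the worst of its kind. Imani et al. (2018) give a related aliasing counterexample for off-policy updates.

### 7.2 Guarantees

Laroche and Tachet des Combes (2021) prove convergence to optimality for tabular policies under a coverage condition. They regard aliasing as a worst case and conjecture that the capacity of neural networks prevents it. In terms of the limiting margin, Theorems 3 and 4 show that general features can do much worse than aliasing. Our guarantee for networks makes no assumption about capacity.

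Wang et al. (2025) also treat tabular policies. For general policies in proper MDPs, they bound the limit inferior of the squared gradient norm by $O((1-\gamma)^2)$. Nota (2022) obtains stationarity by increasing $\gamma$ toward one during training. Stationarity does not exclude pessimal limits, because the gradient of a sigmoid policy's return vanishes as the policy becomes deterministic in a proper MDP.

### 7.3 Borrowed Ideas

Lemma 1 uses potential-based reward shaping (Ng et al., 1999), with the pessimal value function as the potential. The entropy bound defining $\phi$ is the one in Fano's inequality. Lyu and Li (2020) and Kunin et al. (2023) use Euler's identity to show that a classifier's weight norm grows once it fits its data. We use the identity in the opposite regime.

The quantity $\Gamma$ is a weighted covariance between log-probabilities and action values, of the kind Cui et al. (2025) use to study policy entropy. The proof of Theorem 2 is in the spirit of the perceptron cycling theorem (Block and Levin, 1970) and of permanence results for reaction networks (Gopalkrishnan et al., 2014).

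## 8 Conclusions

In a proper MDP with $\gamma>0$, omitting the outer discount cannot make a scalable softmax policy converge to a pessimal one (Section 4). For a finite horizon, the worst-case margin is exactly $\varepsilon\Delta$ (Section 5), and both properness and the dependence on $\Delta$ are necessary (Section 6). The margin limits what counterexamples can achieve, but it is far too small to explain the update's practical success.

Our proofs do not cover natural gradients, Adam, or replay-weighted updates. We also leave open whether Theorem 2 extends to neural networks.

## Appendix

### Proof of Lemma 1

Let $\underline V$ solve the Bellman equation $\underline V(s)=\min_a\{R(s,a)+\gamma\sum_{s'}P(s,a,s')\underline V(s')\}$, with $\underline V(s_\infty)=0$. Define
$$r(s,a)=R(s,a)+\gamma\sum_{s'}P(s,a,s')\underline V(s')-\underline V(s)\ge0,$$
with $r(s_\infty,\cdot)=0$, and write $r_j=r(S_j,A_j)$. Telescoping gives
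$$q^\pi(s,a):=Q_\gamma^\pi(s,a)-\underline V(s)=\mathbb E\Big[\sum_j\gamma^jr_j\ \Big|\ S_0=s,A_0=a\Big]\ge0.$$
Likewise, $J_\gamma(\pi)-\sum_sd_0(s)\underline V(s)=\mathbb E[\sum_j\gamma^jr_j]$. This is nonnegative and vanishes for a policy that picks minimizing actions, so it equals $X(\pi)$. Set
$$c_\tau=\gamma^j\,r(s_j,a_j)\,d_0(s_0)\prod_{t<j}P(s_t,a_t,s_{t+1}),\qquad\nu^\pi(s,a)=d^\pi(s)\,\pi(s,a)\,q^\pi(s,a).$$

**Parts (a) and (b).** Part (a) expands $\mathbb E[\sum_j\gamma^jr_j]$ over paths. Part (b) holds because $\sum_a\pi(s,a)\psi(s,a)=0$, so subtracting $\underline V(s)$ does not change the update.

**Part (c).** For $g\ge0$, the Markov property and Tonelli's theorem give
$$\sum_{s,a}\nu^\pi g=\mathbb E\Big[\sum_{t<T}g(S_t,A_t)\sum_{j\ge t}\gamma^{j-t}r_j\Big]=\mathbb E\Big[\sum_{j<T}\gamma^jr_j\sum_{t\le j}\gamma^{-t}g(S_t,A_t)\Big].$$
The left side is finite, so the general case follows by linearity.

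**Part (d).** Fix $s$. Let $T_s$ be its first visit time, $h=\Pr(T_s<\infty)$, and $v=\sum_a\pi(s,a)q^\pi(s,a)$. Then $\sum_a\nu^\pi(s,a)\le h\bar Tv$, so we may assume $h>0$.

For each nonterminal $y\ne s$, let $h_y$ be the probability of reaching $s$ from $y$. By the strong Markov property,
$$\sum_t\Pr(S_t=y,\ t<T_s<\infty)=h_y\sum_t\Pr(S_t=y,\ t<T_s)\le h_y\Pr(T_y<T_s)\,\bar T\le h\bar T.$$
Summing over $y$ gives $\mathbb E[T_s\mid T_s<\infty]\le n\bar T$. Since $r\ge0$, Jensen's inequality yields
$$X(\pi)\ge h\,\mathbb E[\gamma^{T_s}\mid T_s<\infty]\,v\ge h\gamma^{n\bar T}v.$$
Summing over $s$ proves (d) with $C=n\bar T\gamma^{-n\bar T}$.

**Part (e).** If a useful path has $s_i=s_{i'}$ with $i<i'$, delete steps $i,\dots,i'-1$. The path remains useful, and $\pi(\tau)$ does not decrease. There are finitely many useful paths without repeated states, so we may take $c$ to be the least $c_\tau$ among them.

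With a finite horizon, no useful path repeats a state, since the uniform policy could otherwise traverse the loop arbitrarily often. Draw a deterministic policy $\mu$ by sampling its action from $\pi(s,\cdot)$ independently in each state. Every useful path then has $\Pr(\mu(\tau)=1)=\pi(\tau)$, so $X(\pi)=\mathbb E[X(\mu)]$ by (a). If $\mu(\tau)=1$ for a useful $\tau$, then $X(\mu)>0$ and hence $X(\mu)\ge\Delta$. Thus $X(\pi)\ge\Delta\,\pi(\tau)$. ∎

### Proof of Theorem 2

We show that excursions below the level $\delta$ have uniformly bounded depth.

For any policy $\pi$ and vector $u$, define $\pi_u(s,a)\propto\pi(s,a)e^{\langle u,x(s,a)\rangle}$. This operation is continuous, preserves supports, and maps $\pi^\theta$ to $\pi^{\theta+u}$. Extend $F_\gamma$ to all policies through Lemma 1(b), with $\psi(s,a)=x(s,a)-\sum_{a'}\pi(s,a')x(s,a')$. The formula for $\nu^\pi$ shows that $F_\gamma$ and $\Gamma$ are continuous on the compact set of all policies.

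Let $G>0$ bound $\|\psi\|$, and take $\delta$ from Theorem 1 with $B=\bar\alpha G^2$. Let $\Pi$ be the closure of $\{\pi^\theta\}$, and set
$$K=\{\pi_u:\ \pi\in\Pi,\ X(\pi)\ge\delta,\ \|u\|\le\bar\alpha\max\|F_\gamma\|\}.$$
This is a compact subset of $\Pi$. By Lemma 1(a), whether $X>0$ depends only on the support of the policy. So $X>0$ on $K$.

Fix $\pi\in K$. There is a vector $v$ such that
$$\ln\frac{\pi(s,a)}{\pi(s,a')}=\langle v,\ x(s,a)-x(s,a')\rangle$$
whenever both probabilities are positive. Indeed, these log-ratios form a limit of vectors in the range of a fixed linear map, and that range is closed. The calculation in (2) then gives $\langle v+u,F_\gamma(\pi_u)\rangle=\Gamma(\pi_u)$ for every $u$.

Let $U=\{u:\|v+u\|\le\|v\|\}$ and $\chi=\min_{u\in U}X(\pi_u)>0$. By continuity and compactness of $U$, the policy $\pi$ has an open neighborhood $O$ such that, for all $\pi'\in O$ and $u\in U$,
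$$X(\pi'_u)\ge\frac\chi2,\qquad\langle v+u,F_\gamma(\pi'_u)\rangle\le\Gamma(\pi'_u)+\frac\chi4\le\Gamma(\pi'_u)+\frac{X(\pi'_u)}2.$$

Suppose that $\pi^{\theta_j}\in O$, and put $u_k=\theta_k-\theta_j$, so that $u_j=0\in U$. If $u_k\in U$ and $X_k\le\delta$, then Lemma 2 gives
$$\|v+u_{k+1}\|^2\le\|v+u_k\|^2-\alpha_kX_k+\alpha_kBC^2X_k^2\le\|v+u_k\|^2.$$
Thus $u_{k+1}\in U$. By induction, $X_k\ge\chi/2$ from time $j$ until the excess next exceeds $\delta$.

Cover $K$ by finitely many such neighborhoods. Let $\delta'$ be the minimum of $\delta$ and the corresponding values $\chi/2$. By Theorem 1, the excess exceeds $\delta$ at some time. For any later $k$ with $X_k\le\delta$, let $j-1$ be the last earlier time at which it exceeded $\delta$. Then $\pi^{\theta_j}\in K$, so $X_k\ge\delta'$. ∎

### Proof of Corollary 1

We use the following theorem of Robbins and Siegmund (1971). Suppose that $N_k,\xi_k,\zeta_k$ are nonnegative and adapted, and that $\mathbb E[N_{k+1}\mid\mathcal F_k]\le N_k+\xi_k-\zeta_k$. Then, almost surely on the event $\sum_k\xi_k<\infty$, the sequence $N_k$ has a finite limit and $\sum_k\zeta_k<\infty$.

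We have $\nabla\operatorname{Ent}(s)=-\sum_a\pi(s,a)\ln\pi(s,a)\,\psi(s,a)$. Its $D$-seminorm is at most $G_k\ln m$. By (2),
$$\langle D\theta,\nabla\operatorname{Ent}(s)\rangle=-\operatorname{Var}_{a\sim\pi(s,\cdot)}[\ln\pi(s,a)]\le0.$$
Also, $\mathbb E[T^2]\le2\,\mathbb E[\sum_{t<T}(T-t)]\le2\bar T^2$. Hence $\mathbb E[\|\hat F_k\|_D^2\mid\mathcal F_k]\le MG_k^2$ for a constant $M$. The baseline term has mean zero. With $N_k=\|\theta_k\|_D^2$ and $\Gamma_k=\Gamma(\pi^{\theta_k})$, we obtain
$$\mathbb E[N_{k+1}\mid\mathcal F_k]\le N_k+2\alpha_k\Gamma_k+M\alpha_k^2G_k^2.$$

Apply the theorem with $\xi_k=M\alpha_k^2G_k^2+2\alpha_k\max\{\Gamma_k,0\}$ and $\zeta_k=2\alpha_k\max\{-\Gamma_k,0\}$. Consider the event that $X_k\le\eta$ eventually, or, in the finite-horizon case, that $X_k\le\varepsilon'\Delta$ eventually. On this event, Lemma 2 or (7) gives $\Gamma_k\le-\rho X_k$ eventually, for some $\rho>0$. So, almost surely on the event, $N_k$ is bounded and $\sum_k\alpha_kX_k<\infty$.

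As in Theorem 1, these two conclusions are incompatible, so the event has probability zero. Taking a sequence $\varepsilon'\uparrow\varepsilon$ completes the proof. ∎

### Proof of Theorem 4

**Lower bound.** We replace the squared norm by $N(\theta)=\sum_o2\cosh\theta_o$. With $p=\sigma(\theta_o)$,
$$2\sinh\theta_o=\frac{2p-1}{p(1-p)},\qquad2\cosh\theta_o\le\frac1{p(1-p)}.$$
The first identity gives $\langle\nabla N,\psi(s,a)\rangle=2-1/\pi(s,a)$ for both actions.

Suppose that $X\le\varepsilon'\Delta$, where $0<\varepsilon'<\varepsilon_A$. Pad the action probabilities of a useful path to length $H$ with entries $1/2$, which contribute zero to the sum below. By Lemma 1(e), their product is at most $\varepsilon'$. The arithmetic-geometric mean inequality gives
$$\sum_t\gamma^{-t}\Big(2-\frac1{p_t}\Big)\le2W-2W\Big(\frac{\varepsilon_A}{\varepsilon'}\Big)^{1/H}=:-\rho<0.$$
By Lemma 1, $\langle\nabla N,F_\gamma\rangle\le-\rho X$.

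The components of the update are
$$F_{\gamma,o}=p(1-p)\sum_{s:\,o(s)=o}d^\pi(s)\big(Q^\pi_\gamma(s,a_1)-Q^\pi_\gamma(s,a_2)\big).$$
So $2\cosh(\theta_o)|F_{\gamma,o}|\le M$ for a constant $M$. Lemma 1(b,d) also gives $\sum_o|F_{\gamma,o}|\le CX$. Suppose that $X_k\le\varepsilon'\Delta$ for all large $k$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we find that eventually
$$N(\theta_{k+1})\le N(\theta_k)-\rho\alpha_kX_k+MC\alpha_k^2X_k\le N(\theta_k)-\tfrac12\rho\alpha_kX_k.$$
This is impossible for the same reason as (4). Since $W=\Theta(\gamma^{-H})$ for fixed $\gamma$, we also have $\ln\varepsilon_A=\frac12H^2\ln\gamma+O(H\ln H)$.

**Examples.** Let $H\ge6$ and $\ell=\lceil\sqrt H\rceil$. Use a chain in which the advancing action is $a_1$ for the first $H-\ell$ steps and $a_2$ for the last $\ell$ steps. Split the first $H-\ell$ steps into $\ell$ nonempty consecutive blocks, each of length at most $\ell$. Give each block its own label $o$, shared with a distinct step $t_o$ among the last $\ell$.

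Let $w_o$ be the sum of $\gamma^{-t}$ over block $o$. Then
$$F_{\gamma,o}=X\,(w_o+\gamma^{-t_o})\,\big(p_o^*-\sigma(\theta_o)\big),\qquad p_o^*=\frac{w_o}{w_o+\gamma^{-t_o}}.$$
Once $\alpha_k$ is small, each coordinate moves toward $\sigma^{-1}(p_o^*)$ without crossing it. The iterates are therefore bounded, and $\inf_kX_k>0$. Since $\sum_k\alpha_k=\infty$, it follows that $\sigma(\theta_{k,o})\to p_o^*$.

For each step $t$ in block $o$, we have $p_o^*\le w_o\gamma^{t_o}\le\ell\gamma^{H-t-2\ell}$. Multiplying over $t<H-\ell$ gives $\lim_kX_k/\Delta\le\gamma^{H^2/2-O(H^{3/2})}$, which matches the lower bound. ∎

### Proof of Theorem 6

We mix copies of one chain task at many feature scales.

Take the two-action chain with $x_0=-b<0$ and $x_t=1$ for $t\ge1$. At parameter $y$, its success probability is $g(y)=\sigma(-by)\sigma(y)^{H-1}$. By (6), its update is $\gamma^{H-1}f(y)$, where
$$f(y)=g(y)\big[(W-1)\sigma(-y)-b\sigma(by)\big]=g'(y)+(W-H)\,\sigma(-by)\,\sigma(y)^{H-2}\sigma'(y).$$
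For every $b>0$, we have $\int_0^\infty g'=-2^{-H}$. Dominated convergence in the second term gives
$$\lim_{b\downarrow0}\int_0^\infty f(y)\,dy=-2^{-H}+(W-H)\frac{1-2^{1-H}}{2(H-1)},$$
which is positive by hypothesis. Fix $b>0$ with $\int_0^\infty f>0$. Since $f$ decays exponentially, we can also fix a small $\kappa>0$ with $\int_0^\infty y^\kappa f(y)\,dy>0$.

The bracket in the definition of $f$ is strictly decreasing and tends to $-b$. So $f$ changes sign exactly once, from positive to negative, at a positive point. It follows that $\int_0^\theta y^\kappa f(y)\,dy>0$ for every $\theta>0$.

Let $Y$ have density $\kappa y^{\kappa-1}$ on $(0,1]$. For $\theta>0$,
$$\mathbb E[Yf(Y\theta)]=\kappa\,\theta^{-\kappa-1}\int_0^\theta y^\kappa f(y)\,dy>0.$$
For $\theta\le0$, the quantity inside the expectation is itself positive.

Choose $y_0>0$ with $\Pr(Y<y_0)\le\xi/2$, and then $\Theta>0$ with $g\le\xi/2$ on $[y_0\Theta,\infty)$. Let $Y'=\lceil MY\rceil/M$. For a large enough integer $M$, uniform continuity gives $\mathbb E[Y'f(Y'\theta)]>0$ on $[0,\Theta+1]$. The same inequality holds for $\theta\le0$.

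The MDP consists of $M$ copies of the chain. Copy $i$ has its features multiplied by $i/M$, and the episode starts in it with probability $\Pr(Y'=i/M)$. Then
$$J_1(\pi^\theta)=\mathbb E[g(Y'\theta)],\qquad F_\gamma(\theta)=\gamma^{H-1}\,\mathbb E[Y'f(Y'\theta)].$$
By Lemma 3, $\theta_k\ge\Theta$ for all large $k$. At such parameters, $J_1\le\Pr(Y'<y_0)+\xi/2\le\xi$. ∎
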